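\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}

\title{Can pooled data pass for a Gompertz sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifetimes are often pooled from groups with different Gompertz parameters, and a test of fit is expected to notice this. We give three sharp results on when it can. First, we find the lightest possible tail of a non-degenerate mixing law with bounded rates whose mixture is exactly a Gompertz law. Let $\beta$ be the factor between the rate of the mixture and the next larger rate among its components. Then the moment $\E[\eta^pe^\eta]$ of the shape parameter can be finite up to the order $\beta$ if $\beta<2$, up to $3/2$ if $\beta=2$, up to $2/\beta$ if $\beta>2$, and no further. Second, groups that all age $\beta$ times faster than a given Gompertz law can imitate this law in a sample of size $n$, and the number of groups needed is asymptotically $\beta\log n\log\log n/(2\pi^2)$. Third, if the parameters range over a compact set, the Stein-type test of Dobler and Ebner detects pooling as soon as their variance is of larger order than $n^{-1/2}$. This order is optimal, and it holds uniformly in the number of groups.
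\end{abstract}

\section{Introduction}\label{sec:intro}

The Gompertz distribution is a standard model for adult lifetimes, and its rate parameter is commonly read as a rate of ageing. This reading presupposes a homogeneous population. In a heterogeneous one the frail die first, so that the population appears to age more slowly than its members, see \cite{VMS,VM}. It is therefore of interest whether a good fit of the model is any evidence of homogeneity.

The question is suggested by a data example of Dobler and Ebner \cite{DE}, who construct a test of fit to the Gompertz family from a Stein characterisation. They apply it to five groups of fruitflies. For most tuning parameters the test retains the model in each group and rejects it for the pooled sample. One explanation offered in Section~6.1 of \cite{DE} is that mixing different Gompertz laws leads out of the family. For finitely many groups this is correct. It leaves open how far the statement extends, how close to the family a finite mixture can come, and how much heterogeneity the test needs in order to reject.

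The closest earlier result is due to Hougaard \cite{H}. His tempered stable frailty laws give a continuous mixture of Gompertz laws that is again Gompertz, see \eqref{eq:houg} below. In the opposite direction, Ho and Nguyen \cite{HN} show that the closely related Gumbel and Weibull families are identifiable in the second order. Following \cite{C}, this yields separation bounds for mixtures with a bounded number of components. Theory without such a bound is available for kernels such as the normal location and the Poisson family, see \cite{AGM,ZV}. When location and scale both vary, infinite mixtures need not even be identifiable; for recent work we refer to \cite{LBRH,NN}. We are not aware of an answer to any of the three questions above.

To fix notation, put $\Theta=(0,\infty)^2$. For $\theta=(\eta,b)\in\Theta$, the law $GO(\eta,b)$ with shape $\eta$ and rate $b$ has survival function and density
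\[
S(x;\theta)=\exp\big(-\eta(e^{bx}-1)\big),\qquad f(x;\theta)=b\eta e^{bx}S(x;\theta),\qquad x\ge0 .
\]
For a probability measure $\mu$ on $\Theta$, called a mixing law, $P_\mu$ denotes the distribution with survival function $\int S(x;\theta)\,\mu(\mathrm{d}\theta)$. We say that $\mu$ has \emph{bounded rates} if $\mu(b\le\bar b)=1$ for some $\bar b<\infty$.

In Section~\ref{sec:exact} we determine how light the tail of a non-degenerate $\mu$ can be if $P_\mu$ is a Gompertz law. Section~\ref{sec:groups} gives the number of groups with a common rate that is needed to imitate a Gompertz law with a smaller rate. Section~\ref{sec:cons} shows that, on compact parameter sets, the test of \cite{DE} detects pooling at the optimal rate. Open problems are collected in Section~\ref{sec:disc}, and the proofs are given in the appendices.

\section{Mixtures that are exactly Gompertz}\label{sec:exact}

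We call $\mu$ a \emph{representation} of $GO(\eta_0,b_0)$ if $P_\mu=GO(\eta_0,b_0)$. It is \emph{non-trivial} if it is not the point mass at $(\eta_0,b_0)$. We begin with the known example. For $0<\gamma\le1$ and $\eta>0$, let $Q_{\gamma,\eta}$ be the positive stable law with Laplace transform $\lambda\mapsto\exp(-\eta\lambda^\gamma)$. For $\beta>1$, the probability measure $\mu_\beta(\mathrm{d}z)=e^{\eta_0-z}Q_{1/\beta,\eta_0}(\mathrm{d}z)$ from \cite{H} satisfies
\begin{equation}\label{eq:houg}
\int e^{-yz}\,\mu_\beta(\mathrm{d}z)=\exp\big(-\eta_0((1+y)^{1/\beta}-1)\big),\qquad y\ge0 .
\end{equation}
The choice $y=e^{\beta b_0x}-1$ shows that $GO(\eta_0,b_0)$ is the mixture of the laws $GO(z,\beta b_0)$ with respect to $\mu_\beta$.

The tail of $\mu_\beta$ is $e^{-z}$ times a power of $z$, and this turns out to be the critical scale. We define the \emph{index} and the \emph{gap} of a representation by
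\[
\ind(\mu)=\sup\Big\{p\ge0:\int\eta^pe^\eta\dd\mu<\infty\Big\},\qquad
\beta(\mu)=\inf\big\{t>1:\mu(b_0<b\le tb_0)>0\big\}.
\]
The example \eqref{eq:houg} has gap $\beta$ and index $1/\beta<1$. Our first result gives the largest possible index for every gap. Put
\[
p(\beta)=\begin{cases}\beta,&1\le\beta<2,\\ 3/2,&\beta=2,\\ 2/\beta,&\beta>2.\end{cases}
\]

\begin{theorem}\label{thm:index}
Let $\eta_0,b_0>0$.
\begin{enumerate}
\item[(a)] Every non-trivial representation $\mu$ of $GO(\eta_0,b_0)$ with bounded rates satisfies $\mu(b<b_0)=0$, $\mu(b>b_0)>0$, $\int e^\eta\dd\mu=e^{\eta_0}$ and
\[
\ind(\mu)\le p(\beta(\mu)).
\]
\item[(b)] For every $\beta\ge1$ there is such a representation with gap $\beta$ and index $p(\beta)$. If $\beta>1$, it can be chosen to use only the two rates $b_0$ and $\beta b_0$.
\end{enumerate}
\end{theorem}

At $\beta=2$ the function $p$ has left limit $2$, value $3/2$ and right limit $1$. Its supremum is $2$ and is not attained. This gives the exact range of validity, on this scale of moments, of the explanation in \cite{DE}.

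\begin{corollary}\label{cor:rigid}
Let $\mu$ have bounded rates, and let $\int\eta^pe^\eta\dd\mu<\infty$ for every $p<2$. Then $P_\mu$ is a Gompertz law only if $\mu$ is a point mass. The conclusion is false if the moment condition is imposed for just one $p<2$.
\end{corollary}

Some restriction on the rates is necessary. Without it, even a constant shape does not help.

\begin{proposition}\label{prop:neveu}
If $0<\eta_1<\eta_0$, then $GO(\eta_0,b_0)$ has a representation that is concentrated on $\{\eta=\eta_1\}$.
\end{proposition}

The proof stops a subcritical version of Neveu's branching process \cite{Nev}. The link between this process and the Gumbel law is well known, see \cite{FM}.

\section{The number of groups needed to mislead every test}\label{sec:groups}

By Corollary~\ref{cor:rigid}, a non-degenerate finite mixture is never exactly Gompertz. We now ask how close it can come when the groups share their rate of ageing and differ only in frailty. Fix $\eta_0,b_0>0$ and $\beta>1$, and write $P_0=GO(\eta_0,b_0)$. Let $\mathcal M_k$ be the set of mixing laws with at most $k$ atoms, all of which have the rate $\beta b_0$. Shapes and weights are unrestricted. We use the Kolmogorov distance $d_K$ and the Hellinger distance, given by $d_H^2(P,Q)=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2$. The total variation distance lies between $d_K$ and $d_H$.

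\begin{theorem}\label{thm:groups}
For both $d=d_K$ and $d=d_H$,
\[
\lim_{k\to\infty}\frac{\log k}{k}\,\log\inf_{\mu\in\mathcal M_k}d(P_\mu,P_0)=-\frac{\pi^2}{\beta}.
\]
\end{theorem}

After a change of time, this is a problem of approximation by exponential sums, and the tools come from that field. The upper bound uses products with geometrically spaced zeros in the manner of \cite{New}; see \cite{BH} for the passage from rational functions to exponential sums. The lower bound tests against a squared Blaschke product, a device also used in \cite{SGA} for targets with algebraic decay. The corresponding question for normal location mixtures is studied in \cite{MWY}.

\begin{corollary}\label{cor:groups}
Let $k_n^*=\beta\log n\log\log n/(2\pi^2)$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k_n\ge(1+\varepsilon)k_n^*$, there are $\mu_n\in\mathcal M_{k_n}$ such that the total variation distance between $P_{\mu_n}^{\otimes n}$ and $P_0^{\otimes n}$ tends to $0$.
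\item[(b)] If $k_n\le(1-\varepsilon)k_n^*$, the power of the Kolmogorov test of $P_0$ at any fixed level tends to $1$, uniformly over $\{P_\mu:\mu\in\mathcal M_{k_n}\}$.
\end{enumerate}
\end{corollary}

In case (a), no test of fit to the Gompertz family has asymptotic power above its level. Moreover, every consistent estimator of the rate converges to $b_0$, although each individual ages at the rate $\beta b_0$.

\section{Consistency against pooled data}\label{sec:cons}

The mixtures of Section~\ref{sec:groups} use an ever wider range of shapes. On a fixed compact set $K\subset\Theta$, additional groups do not help to hide heterogeneity. Let
\[
\mathcal A_\theta g(x)=g'(x)-(\eta be^{bx}-b)g(x)
\]
be the Stein operator of $GO(\eta,b)$, and let $C_c^\infty$ denote the smooth functions with compact support in $(0,\infty)$.

\begin{theorem}\label{thm:stab}
For every compact $K\subset\Theta$ there are $c>0$ and $g_1,\dots,g_m\in C_c^\infty$ such that, for all $\theta\in K$ and all mixing laws $\mu$ on $K$,
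\[
\max_{i\le m}\Big|\int\mathcal A_\theta g_i\dd P_\mu\Big|\ge c\int|\theta'-\theta|^2\,\mu(\mathrm{d}\theta').
\]
\end{theorem}

In contrast to bounds derived from second-order identifiability, the number of atoms of $\mu$ is unrestricted, and $\mu$ may be continuous.

\begin{remark}
The normal family has no such property. Let $W$ be a standard Brownian motion, and let $\tau$ be the minimum of $1/2$ and the exit time of $W$ from $(-1,1)$. By the strong Markov property, the law $\mathcal N(0,1)$ of $W_1$ is the mixture of the laws $\mathcal N(W_\tau,1-\tau)$, whose parameters lie in a compact set.
\end{remark}

Let $\widehat\theta_n=(\widehat\eta_n,\widehat b_n)$ be an estimator, $Y_{n,j}=\widehat b_nX_j$, and let $w$ be a continuous, positive and integrable weight function. The statistic of \cite{DE} is
\[
T_n=n\int_0^\infty V_n^2(s)w(s)\dd s,\qquad
V_n(s)=\frac1n\sum_{j=1}^n\Big[(\widehat\eta_ne^{Y_{n,j}}-1)\min\{Y_{n,j},s\}-\mathbf 1\{Y_{n,j}\le s\}\Big].
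\]
We assume that $X_1,\dots,X_n$ are independent and $X_j\sim P_{\mu_{n,j}}$, where the $\mu_{n,j}$ are mixing laws on $K$. This covers i.i.d.\ samples from a mixture as well as pooled groups of fixed sizes. Heterogeneity is measured by the variance
\[
v_n=\min_{\theta\in\R^2}\int|\theta'-\theta|^2\,\bar\mu_n(\mathrm{d}\theta'),\qquad\bar\mu_n=\frac1n\sum_{j=1}^n\mu_{n,j}.
\]

\begin{theorem}\label{thm:power}
There are $c,C>0$, depending only on $K$ and $w$, such that for every estimator $\widehat\theta_n$ and every $n$ with $v_n>0$,
\[
\PP\big(T_n\le c\,nv_n^2,\ \widehat\theta_n\in K\big)\le\frac{C}{nv_n^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:power}
\begin{enumerate}
\item[(a)] Suppose that $(\widehat\theta_n)$ is tight in $\Theta$ and that the critical values $c_n^*$ are bounded in probability. If $\sqrt n\,v_n\to\infty$, then $\PP(T_n>c_n^*)\to1$.
\item[(b)] Let $K$ have an interior point, and let $(v_n)$ be a positive sequence with $\sqrt n\,v_n\to0$. For large $n$ there are mixing laws on $K$ with variance $v_n$ against which no test of fit to the Gompertz family has asymptotic power above its level.
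\end{enumerate}
\end{corollary}

Tightness is weaker than the standing assumption of \cite{DE} that $\widehat\theta_n$ converges to a point of $\Theta$. Under the conditions of Theorem~3.1 of \cite{DE}, the null laws of $T_n$ are asymptotically tight, uniformly for shapes in a compact set. Tightness of $(\widehat\theta_n)$ then implies that the bootstrap critical values are bounded in probability.

\section{Discussion and outlook}\label{sec:disc}

What a good Gompertz fit says about homogeneity depends on the tail of the mixing law. If the parameters are known to lie in a compact set, it limits their variance to the order $n^{-1/2}$. If only the rates are known to be bounded, a perfect fit still shows that nobody ages more slowly than the fitted rate, but everybody may age faster. The proof of Theorem~\ref{thm:index} deals with the identity \eqref{eq:star}, which writes the exponential law as a mixture of Weibull laws. The theorem therefore carries over to the Weibull and Gumbel families, with $\eta^p$ in place of $\eta^pe^\eta$.

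Several questions remain open. Corollary~\ref{cor:groups} is a first-order result and should not be used as a numerical rule for samples as small as the fruitfly data. Its part (a) remains true if the groups may have any rates of at least $\beta b_0$, but our proof of part (b) needs a common rate. We do not know whether different rates allow substantially fewer groups. Finally, the constant in Theorem~\ref{thm:stab} comes from a compactness argument, and it would be useful to know how it depends on $K$.

\appendix
\section{Proofs}\label{app:proofs}

By a change of the time unit we take $b_0=1$. The letters $c,C$ denote positive constants that may change from line to line. We use two classical facts on stable laws with $0<\gamma<1$, see \cite{Z}, Chapter~2.
\begin{enumerate}
\item[(S1)] If $Z\sim Q_{\gamma,1}$, then $\E[Z^{-\gamma r}]=\Gamma(1+r)/\Gamma(1+\gamma r)$ for $r>0$.
\item[(S2)] The law $Q_{\gamma,\eta}$ has a continuous positive density on $(0,\infty)$. This density is asymptotic to $cz^{-1-\gamma}$ as $z\to\infty$, and its logarithm is asymptotic to $-Cz^{-\gamma/(1-\gamma)}$ as $z\downarrow0$.
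\end{enumerate}
For $a>0$, we call a function a \emph{moment function on $(-a,\infty)$} if it is finite there and equal to $s\mapsto\int t^s\,\tau(\mathrm{d}t)$ for a positive measure $\tau$ on $(0,\infty)$. An example is $1/(s+a)=\int_0^1t^{s+a-1}\dd t$. Products of moment functions are moment functions, by multiplicative convolution.

\begin{lemma}\label{lem:mom}
Let $0<\gamma<1$, $a>0$ and $d>\gamma a$. Then $\Gamma(s+a)/\Gamma(\gamma s+d)$ is a moment function on $(-a,\infty)$.
\end{lemma}

\noindent\emph{Proof.} With $r=s+a$, (S1) and the beta integral give
\[
\frac{\Gamma(s+a)}{\Gamma(\gamma s+d)}=\frac{\Gamma(r)}{\Gamma(\gamma r)}\cdot\frac{\Gamma(\gamma r)}{\Gamma(\gamma r+d-\gamma a)}
=\gamma\,\E[Z^{-\gamma r}]\cdot\int_0^1t^{\gamma r-1}\frac{(1-t)^{d-\gamma a-1}}{\Gamma(d-\gamma a)}\dd t .
\]
Both factors are moment functions of $s$ on $(-a,\infty)$.\hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:index}(a).}
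We first normalise the problem. Let $\bar b>1$ bound the rates, and put $\tilde\nu=e^{\eta-\eta_0}\mu$. With $\lambda=e^{\bar bx}$, the assumption reads
\[
\int\exp(-\eta\lambda^{b/\bar b})\dd\tilde\nu=\exp(-\eta_0\lambda^{1/\bar b}),\qquad\lambda\ge1 .
\]
The two sides are the Laplace transforms of the positive measures $\int Q_{b/\bar b,\eta}\dd\tilde\nu$ and $Q_{1/\bar b,\eta_0}$. These measures therefore coincide, and the identity holds for all $\lambda\ge0$. In particular, $\tilde\nu$ is a probability measure, that is, $\int e^\eta\dd\mu=e^{\eta_0}$. The image $\nu$ of $\tilde\nu$ under $(\eta,b)\mapsto(\eta\eta_0^{-b},b)$ satisfies
\begin{equation}\label{eq:star}
\int\exp(-\eta u^b)\dd\nu=e^{-u},\qquad u\ge0 .
\end{equation}
Since $\eta_0^{-b}$ is bounded away from $0$ and $\infty$, we have $\ind(\mu)=\sup\{p\ge0:\int\eta^p\dd\nu<\infty\}$. Reversing these steps turns any solution $\nu$ of \eqref{eq:star} with bounded rates into a representation of $GO(\eta_0,1)$.

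Multiply \eqref{eq:star} by $e^u$ and let $u\to\infty$. By Fatou's lemma, $\nu$ is concentrated on $\{b>1\}\cup\{b=1,\eta\ge1\}$. If $\nu(b>1)=0$, uniqueness of Laplace transforms would make $\mu$ trivial. Hence $\nu(b>1)>0$.

For $u>0$ we may differentiate \eqref{eq:star} under the integral, because the derivative of the integrand is bounded by $\bar b/u$. This gives
\begin{equation}\label{eq:R}
R(u):=\int_{\{b>1\}}b\eta u^{b-1}e^{-\eta u^b}\dd\nu=e^{-u}\psi(u),\qquad
\psi(u):=1-\int_{\{b=1\}}\eta e^{-(\eta-1)u}\dd\nu .
\end{equation}
The function $\psi$ is concave, and it is positive because $R$ is. Consequently $\psi(u)\ge u\psi(1)$ and $R(u)\ge cu$ on $(0,1]$. Write $\beta=\beta(\mu)$, so that $b\ge\beta$ almost everywhere on $\{b>1\}$, and suppose that $\int\eta^p\dd\nu<\infty$.

Let first $\beta>2$ and $0<p\le1$. From $ye^{-y}\le y^p$ we obtain $R(u)\le Cu^{\beta p-1}$ on $(0,1]$, and hence $p\le2/\beta$. As $2/\beta<1$, this proves the bound for $\beta>2$.

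Next let $1<p<2$. By dominated convergence, $R(u)\to0$ as $u\downarrow0$. Thus $\psi(0+)=0$ and $\int_{\{b=1\}}\eta\dd\nu=1$. The inequality $1-e^{-y}\le y^{p-1}$ now yields
\[
R(u)\le\psi(u)=\int_{\{b=1\}}\eta\big(1-e^{-(\eta-1)u}\big)\dd\nu\le Cu^{p-1}.
\]
Fatou's lemma, applied to $u^{1-p}R(u)$ as $u\downarrow0$, shows that $\nu(1<b<p)=0$. Hence $p\le\beta$, which proves the bound for $\beta<2$.

Finally, let $\beta=2$ and $3/2<p<2$. By dominated convergence, $R(u)/u\to a:=2\int_{\{b=2\}}\eta\dd\nu$ as $u\downarrow0$. Since $\psi$ is concave and $\psi(0+)=0$, it follows that $0<\psi(u)\le au$. Therefore $a>0$ and
\[
R(u)\le aue^{-u}=au-au^2+O(u^3).
\]
On the other hand,
\[
R(u)\ge2u\int_{\{b=2\}}\eta\big(1-(\eta u^2)^{p-1}\big)\dd\nu=au-O(u^{2p-1}).
\]
Since $2p-1>2$, these bounds contradict each other for small $u$. Hence $\ind(\mu)\le3/2$.\hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:index}(b).}
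By part (a), it suffices to solve \eqref{eq:star} with gap $\beta$ and with finite moments of $\eta$ of all orders below $p(\beta)$. Let $\beta>1$ and $\gamma=1/\beta$. Suppose that $\nu_1$ is a finite positive measure on $(1,\infty)$ and that
\begin{equation}\label{eq:Phi}
\Phi(s)=\frac{\Gamma(1+s)}{\Gamma(1+\gamma s)}\Big(1-\int\eta^{-s}\dd\nu_1\Big),\qquad s>0,
\end{equation}
is the restriction of a non-zero moment function $\int t^s\dd\tau$ on $(-a,\infty)$. Let $\nu_\beta$ be the image of $\tau$ under $t\mapsto t^{-\beta}$. It has finite moments of all orders in $[0,a/\beta)$. Put $\nu=\nu_1\otimes\delta_1+\nu_\beta\otimes\delta_\beta$. Because
\[
\int_0^\infty su^{s-1}e^{-\eta u^b}\dd u=\Gamma(1+s/b)\,\eta^{-s/b},
\]
equation \eqref{eq:Phi} says that the two sides of \eqref{eq:star} have the same Mellin transform for $s>0$. Hence $\nu$ solves \eqref{eq:star}. It remains to choose $\nu_1$.

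If $\beta>2$, take the density $(\beta-1)\eta^{-\beta-1}$ on $(1,\infty)$. The bracket in \eqref{eq:Phi} is $(s+1)/(s+\beta)$, so that $\Phi(s)=\Gamma(s+2)/(\beta\,\Gamma(\gamma s+2))$. By Lemma~\ref{lem:mom} we may take $a=2$, which gives all moments below $2/\beta$.

If $\beta=2$, take the density $2\eta^{-4}$ on $(1,\infty)$. The bracket is $(s+1)/(s+3)$, and
\[
\Phi(s)=\frac{\Gamma(s+3)}{2\,\Gamma(s/2+2)}\cdot\frac1{s+3}.
\]
Now we may take $a=3$, which gives all moments below $3/2$.

If $1<\beta<2$, we remove further poles of $\Phi$ by perturbing $\nu_1$ far out in its tail. Let $m\in\{2,3\}$ be the largest integer strictly below $2\beta$. For $M>1$ and $2\le j\le m$, put
\[
\rho_1(\mathrm{d}\eta)=(\beta-1)\eta^{-\beta-1}\mathbf 1\{\eta>1\}\dd\eta,\qquad
\rho_j(\mathrm{d}\eta)=(2\beta-j)M^{2\beta-j}\eta^{-2\beta-1}\mathbf 1\{\eta>M\}\dd\eta .
\]
With $*$ denoting multiplicative convolution, define $\nu_1$ by
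\[
\delta_1-\nu_1=(\delta_1-\rho_1)*\dots*(\delta_1-\rho_m).
\]
We check that $\nu_1$ is positive. For a signed measure $\sigma$ with density $\sigma'$ on $(1,\infty)$, let $N(\sigma)=\sup_{\eta>1}\eta^{\beta+1}|\sigma'(\eta)|$. For $j\ge2$ we have $N(\sigma*\rho_j)\le N(\sigma)\int\eta^\beta\dd\rho_j$ and, since $\beta<2$,
\[
N(\rho_j)=\beta\int\eta^\beta\dd\rho_j=(2\beta-j)M^{\beta-j}\longrightarrow0,\qquad M\to\infty .
\]
Expanding the product shows that $N(\nu_1-\rho_1)\to0$. Fix $M$ so large that $N(\nu_1-\rho_1)<\beta-1$. Then $\nu_1$ is positive and has finite moments of all orders below $\beta$.

Next, for $j\ge2$,
\[
1-\int\eta^{-s}\dd\rho_j=1-\frac{2\beta-j}{s+2\beta}M^{-s-j}=\frac{s+j}{s+2\beta}\,\chi_j(s),\qquad
\chi_j(s)=1+(2\beta-j)\int_{1/M}^1t^{s+j-1}\dd t,
\]
and $\chi_j$ is a moment function on the whole line. Using $\Gamma(1+\gamma s)(s+\beta)(s+2\beta)=\beta^2\Gamma(\gamma s+3)$, we obtain
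\[
\Phi(s)=\frac{\Gamma(s+m+1)}{\beta^2\,\Gamma(\gamma s+3)}\cdot\frac{1}{(s+2\beta)^{m-2}}\prod_{j=2}^m\chi_j(s).
\]
Here $m+1\ge2\beta$ and $\gamma(m+1)<2+\gamma<3$. By Lemma~\ref{lem:mom}, $\Phi$ is a moment function on $(-2\beta,\infty)$. Thus $\nu_\beta$ has all moments below $2$, and $\nu$ has all moments below $\beta$.

For $\beta=1$, take the solutions just constructed for the gaps $1+1/l$, $l\ge2$. Each has a finite first moment. A convex combination with sufficiently fast decreasing positive weights has gap $1$ and a finite first moment.\hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:rigid}.}
The moment condition means that $\ind(\mu)\ge2$, whereas $p(\beta)<2$ for all $\beta$. For the second claim, apply Theorem~\ref{thm:index}(b) with $\max\{p,1\}<\beta<2$.\hfill$\square$

\medskip\noindent\emph{Proof of Proposition~\ref{prop:neveu}.}
The function
\[
(1+\lambda)\log(1+\lambda)=\lambda+\int_0^\infty(e^{-\lambda z}-1+\lambda z)z^{-2}e^{-z}\dd z
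\]
is a branching mechanism. By \cite{Ky}, Chapter~12, there is a c\`adl\`ag Markov process $Z$ on $[0,\infty)$ without negative jumps such that $Z_0=\eta_0$ and
\[
\E\big[e^{-\lambda Z_{t+s}}\mid Z_t\big]=\exp\big(-Z_t((1+\lambda)^{e^{-s}}-1)\big).
\]
For each $x\ge0$, this makes $S(x;(Z_t,e^t))$ a bounded martingale. It also shows that $Z_t\to0$ in probability. Hence $\tau=\inf\{t:Z_t\le\eta_1\}$ is almost surely finite, and $Z_\tau=\eta_1$. Optional stopping gives $S(x;(\eta_0,1))=\E[S(x;(\eta_1,e^\tau))]$.\hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:groups}.}
Both distances are invariant under the time change $y=e^{\beta x}-1$. It maps $GO(z,\beta)$ to the exponential law with rate $z$, and $P_0$ to the law with survival function \eqref{eq:houg}. We identify $\mu\in\mathcal M_k$ with the law of its shape $z$. Put
\begin{equation}\label{eq:kappa}
\kappa(t)=-\log|\tanh(t/2)|,\qquad\text{so that}\qquad\int_0^\infty\kappa(t)\dd t=\sum_{l\text{ odd}}\frac2{l^2}=\frac{\pi^2}4 .
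\end{equation}
Since $d_K\le d_H$, we need a lower bound for $d_K$ and an upper bound for $d_H$.

\emph{Lower bound.} Let $\mu$ be concentrated on $z_1,\dots,z_k$, and put
\[
B(z)=\prod_{i=1}^k\frac{z-z_i}{z+z_i},\qquad G(z)=\frac{zB(z)^2}{(1+z)^2}.
\]
The rational function $G$ vanishes at infinity and has only negative poles. Thus $G(z)=\int_0^\infty g(y)e^{-yz}\dd y$ for an exponentially decaying function $g$. On the imaginary axis we have $|B|=1$ and $|zB'(z)|\le k$, and hence $|G|\le|1+z|^{-1}$ and $|G'|\le(2k+1)|1+z|^{-2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|g\|_1\le\|(1+y)g\|_2\le2k+2 .
\]
As $G$ vanishes at the atoms of $\mu$,
\[
\int G\dd\mu_\beta=\int_0^\infty g(y)\int e^{-yz}\,(\mu_\beta-\mu)(\mathrm{d}z)\dd y\le(2k+2)\,d_K(P_\mu,P_0).
\]
Let $\ell=k/\log^2k$ and $I=[\ell^{1-\beta},\ell]$. By (S2), the density of $\mu_\beta$, multiplied by $z^2/(1+z)^2$, is at least $e^{-C\ell}$ on $I$. Moreover, $\int_I\mathrm{d}z/z=\beta\log\ell$, and \eqref{eq:kappa} yields $\int_I\log B(z)^2\dd z/z\ge-\pi^2k$. For large $k$, Jensen's inequality now gives
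\[
\int G\dd\mu_\beta\ge e^{-C\ell}\int_IB(z)^2\,\frac{\mathrm{d}z}{z}\ge\exp\Big(-C\ell-\frac{\pi^2k}{\beta\log\ell}\Big)
=\exp\Big(-(1+o(1))\frac{\pi^2k}{\beta\log k}\Big),
\]
uniformly in $\mu\in\mathcal M_k$.

\emph{Upper bound.} Let $L\to\infty$, $A=\log L$ and $z_*=AL^{1-\beta}$. We discretise $\mu_\beta$ separately on
\[
I_1=[z_*,3L],\qquad I_2=[A^{-1}L^{1-\beta},z_*)
\]
and on the remaining set. Let $q$ be the density belonging to \eqref{eq:houg}. It satisfies $q(y)\ge c\exp(-2\eta_0y^{1/\beta})$.

On $I_1$ we apply Lemma~\ref{lem:quad} of Appendix~\ref{app:quad} with $\ell=L$. This uses at most $(1+o(1))\beta L\log L/\pi^2$ atoms. It replaces $q$ by a probability density $q_1$ with $|q_1(y)-q(y)|\le e^{-(1-o(1))L}e^{-yz_*/2}$. We have
\[
\sup_{y\ge0}\big(2\eta_0y^{1/\beta}-yz_*/2\big)=Cz_*^{-1/(\beta-1)}=o(L),
\]
and therefore
\[
d_H^2(q_1,q)\le\int_0^\infty\frac{(q_1-q)^2}{q}\dd y\le e^{-(2-o(1))L}\int_0^\infty e^{-yz_*/2}\dd y=e^{-(2-o(1))L}.
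\]
On $I_2$ we apply the lemma with $\ell=3L$, which uses $o(L\log L)$ atoms. By (S2), the remaining set has $\mu_\beta$-mass at most $Ce^{-3L}$, and we move this mass to a single atom. These two steps replace $q_1$ by a density $q_2$ with
\[
d_H^2(q_2,q_1)\le\|q_2-q_1\|_1\le e^{-(3-o(1))L}.
\]
We have found $\mu$ with at most $(1+o(1))\beta L\log L/\pi^2$ atoms and $d_H(P_\mu,P_0)\le e^{-(1-o(1))L}$. Choose $L=(1-\varepsilon)\pi^2k/(\beta\log k)$, let $k\to\infty$, and then let $\varepsilon\downarrow0$.\hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:groups}.}
We have $\pi^2k_n^*/(\beta\log k_n^*)\sim\frac12\log n$, and $\mathcal M_k$ increases with $k$. In case (a), Theorem~\ref{thm:groups} provides $\mu_n$ with $d_H^2(P_{\mu_n}^{\otimes n},P_0^{\otimes n})\le n\,d_H^2(P_{\mu_n},P_0)\to0$. In case (b), it gives $\sqrt n\inf_{\mu\in\mathcal M_{k_n}}d_K(P_\mu,P_0)\to\infty$, and the Dvoretzky--Kiefer--Wolfowitz inequality completes the proof.\hfill$\square$

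\medskip
For Theorem~\ref{thm:stab} we need an infinitesimal version of Corollary~\ref{cor:rigid}. Let $K\subset\Theta$ be a compact rectangle and $\theta_0=(\eta_0,b_0)\in K$. Let $a\in\R^2$, let $A$ be a positive semidefinite $2\times2$ matrix, and let $\Pi$ be a positive measure on $K\setminus\{\theta_0\}$ with $\int|\theta-\theta_0|^2\dd\Pi<\infty$. Then
\begin{equation}\label{eq:LK}
\Lambda(h)=a\cdot\nabla h(\theta_0)+\tr\big(A\nabla^2h(\theta_0)\big)+\int\big[h(\theta)-h(\theta_0)-(\theta-\theta_0)\cdot\nabla h(\theta_0)\big]\,\Pi(\mathrm{d}\theta)
\end{equation}
is a continuous linear functional on $C^2(K)$.

\begin{lemma}\label{lem:LK}
If $\Lambda(S(x;\cdot))=0$ for all $x>0$, then $a=0$, $A=0$ and $\Pi=0$.
\end{lemma}

\noindent\emph{Proof.}
Again we may take $b_0=1$. The formula for $S$ makes $x\mapsto\Lambda(S(x;\cdot))$ an entire function, so it vanishes for all real $x$. With $u=e^x$ and $D(\theta)=\eta(u^b-1)-\eta_0(u-1)$, we thus have $\Lambda(e^{-D})=0$ for all $u>0$. Writing $\delta=\theta-\theta_0$ and $q=\nabla D(\theta_0)=(u-1,\eta_0u\log u)^\top$, this reads
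\begin{equation}\label{eq:D}
-a\cdot q+q^\top Aq-\tr\big(A\nabla^2D(\theta_0)\big)+\int\big(e^{-D}-1+q\cdot\delta\big)\dd\Pi=0 .
\end{equation}

\emph{Step 1: $A=0$ and $\Pi(b<1)=0$.} For large $u$, the integrand in \eqref{eq:D} is at least $-C|\delta|^2u\log^2u$. If $|\delta|\le1/\log u$, this follows from $e^{-D}-1\ge-D$ and Taylor's formula, because $\nabla^2D=O(u\log^2u)$ on that ball. If $|\delta|>1/\log u$, it follows from the lower bound $-1-|q||\delta|$. Hence, for every Borel set $E\subset K$ at positive distance from $\theta_0$,
\[
q^\top Aq+\int_Ee^{-D}\dd\Pi=O(u\log^2u),\qquad u\to\infty .
\]
Both terms on the left are non-negative. The bound on the first forces $A_{22}=0$, hence $A_{12}=0$, and then $A_{11}=0$. If $b<1$, then $e^{-D}$ grows exponentially in $u$. Fatou's lemma therefore gives $\Pi(b<1)=0$.

\emph{Step 2: $\Pi(1<b<2)=0$.} By Step~1, $|\Lambda(h)|$ is bounded by a multiple of the supremum of the first two derivatives of $h$ on the convex set $K_+=K\cap\{b\ge1\}$. As $u\downarrow0$,
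\[
S(\log u;\theta)=e^\eta-\eta e^\eta u^b+O(u^2\log^2u)
\]
uniformly on $K_+$, and the same bound holds for the first two derivatives of the remainder. Since $\Lambda(\eta e^\eta u^b)\to0$, we get $\Lambda(e^\eta)=0$. With $u=e^{-t}$, it follows that
\[
F(t):=\Lambda\big(\eta e^\eta e^{-(b-1)t}\big)=O(t^2e^{-t}),\qquad t\to\infty .
\]
The function $(1-e^{1-b})^2$ vanishes at $\theta_0$ together with its gradient, and $A=0$. Hence
\[
\int\eta e^\eta(1-e^{1-b})^2e^{-(b-1)t}\dd\Pi=F(t)-2F(t+1)+F(t+2)=O(t^2e^{-t}).
\]
This is possible only if $\Pi(1<b<2)=0$.

\emph{Step 3: $\Pi=0$ and $a=0$.} Now $\Pi(b\ge2)<\infty$, and \eqref{eq:D} takes the form
\[
\int_{\{b=1\}}\big(e^{-(\eta-\eta_0)(u-1)}-1+(\eta-\eta_0)(u-1)\big)\dd\Pi+J(u)=c_0+c_1u+c_2u\log u,
\]
with real constants $c_i$ and $J(u)=\int_{\{b\ge2\}}e^{-D}\dd\Pi$. Two differentiations give
\[
\int_{\{b=1\}}(\eta-\eta_0)^2e^{-(\eta-\eta_0)(u-1)}\dd\Pi+J''(u)=\frac{c_2}{u}.
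\]
The left side is bounded as $u\downarrow0$, because $J$ involves only $b\ge2$. Thus $c_2=0$. As $u\to\infty$, both $J$ and $J''$ are $O(e^{-cu^2})$, whereas the last integral is at least $ce^{-Cu}$ unless $\Pi(b=1)=0$. Hence $\Pi(b=1)=0$. Then $J(u)=c_0+c_1u$ tends to $0$ at infinity, so $J\equiv0$ and $\Pi=0$. Finally, $a\cdot q=0$ for all $u$ implies $a=0$.\hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:stab}.}
We may enlarge $K$ to a rectangle. Choose a sequence $(g_i)$ in $C_c^\infty$ such that $0$ is the only continuous function on $(0,\infty)$ orthogonal to all $g_i$. If the claim fails, then for each $m$ there are $\theta_m\in K$ and $\mu_m$ on $K$ with
\begin{equation}\label{eq:fail}
\max_{i\le m}\Big|\int\mathcal A_{\theta_m}g_i\dd P_{\mu_m}\Big|<\frac{d_m}{m},\qquad d_m=\int|\theta-\theta_m|^2\dd\mu_m .
\end{equation}
Put $a_m=\int(\theta-\theta_m)\dd\mu_m$ and $r_m=d_m+|a_m|>0$. Let $\rho_m$ be the image of $r_m^{-1}|\theta-\theta_m|^2\mu_m(\mathrm{d}\theta)$ under $\theta\mapsto(\theta,\omega)$, where $\omega=(\theta-\theta_m)/|\theta-\theta_m|$ lies on the unit circle. By Taylor's formula,
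\[
\Lambda_m(h):=\frac1{r_m}\int\big(h-h(\theta_m)\big)\dd\mu_m
=\frac{a_m}{r_m}\cdot\nabla h(\theta_m)+\int\!\!\int_0^1(1-t)\,\omega^\top\nabla^2h\big(\theta_m+t(\theta-\theta_m)\big)\omega\dd t\dd\rho_m .
\]
Along a subsequence, $\theta_m\to\theta_0$, $a_m/r_m\to a$ and $\rho_m\to\rho$ weakly. The sum of $|a|$ and the mass of $\rho$ is $1$, and $\theta-\theta_0=|\theta-\theta_0|\omega$ holds $\rho$-almost everywhere. If $h_m\to h$ in $C^2(K)$, then $\Lambda_m(h_m)\to\Lambda(h)$, where $\Lambda$ has the form \eqref{eq:LK}. Here $A=\frac12\int_{\{\theta=\theta_0\}}\omega\omega^\top\dd\rho$, and $|\theta-\theta_0|^2\Pi(\mathrm{d}\theta)$ is the first marginal of $\rho$ on $K\setminus\{\theta_0\}$. In particular, $a$, $A$ and $\Pi$ do not all vanish.

Apply this to $h_m(\theta)=\int\mathcal A_{\theta_m}g_i(x)f(x;\theta)\dd x$ for fixed $i$. Since $\mathcal A_\theta g=(gf(\cdot;\theta))'/f(\cdot;\theta)$, we have $h_m(\theta_m)=0$, and \eqref{eq:fail} gives $\Lambda_m(h_m)\to0$. With $f_0=f(\cdot;\theta_0)$ and the smooth function $\dot f(x)=\Lambda(f(x;\cdot))$, we obtain
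\[
0=\int\dot f\,\mathcal A_{\theta_0}g_i\dd x=-\int g_if_0\,(\dot f/f_0)'\dd x\qquad\text{for all }i .
\]
Thus $\dot f$ is a constant multiple of $f_0$. Since $\int_0^\infty\dot f\dd x=\Lambda(1)=0$, we get $\dot f=0$, and integration gives $\Lambda(S(x;\cdot))=0$ for $x>0$. The interchanges of $\Lambda$ with integrals are justified because the $C^2(K)$-norm of $f(x;\cdot)$ is integrable over $x>0$. This contradicts Lemma~\ref{lem:LK}.\hfill$\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:power}.}
For $g\in C_c^\infty$, $\theta=(\eta,b)$ and $x>0$, integration by parts gives
\[
\frac1b\int_0^\infty\big[(\eta e^{bx}-1)\min\{bx,s\}-\mathbf 1\{bx\le s\}\big]g''(s/b)\dd s=\mathcal A_\theta g(x).
\]
Take $g_1,\dots,g_m$ from Theorem~\ref{thm:stab}. For $\theta\in K$, the functions $s\mapsto g_i''(s/b)$ vanish outside a fixed compact subset of $(0,\infty)$, on which $w$ is bounded away from $0$. On the event $\{\widehat\theta_n\in K\}$, the Cauchy--Schwarz inequality and Theorem~\ref{thm:stab} therefore yield
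\[
C\sqrt{T_n/n}\ge\max_{i\le m}\Big|\frac1n\sum_{j=1}^n\mathcal A_{\widehat\theta_n}g_i(X_j)\Big|\ge cv_n-Z_n,
\]
where
\[
Z_n=\max_{i\le m}\sup_{\theta\in K}\Big|\frac1n\sum_{j=1}^n\mathcal A_\theta g_i(X_j)-\int\mathcal A_\theta g_i\dd P_{\bar\mu_n}\Big| .
\]
Write $\mathcal A_\theta g_i(x)=g_i'(x)+bg_i(x)-\eta b\sum_{l\ge0}b^lx^lg_i(x)/l!$. For a bounded function $\phi$, the centred mean of $\phi(X_1),\dots,\phi(X_n)$ has $L^2$-norm at most $\|\phi\|_\infty/\sqrt n$. Since $\|x^lg_i\|_\infty\le C^{l+1}$, Minkowski's inequality gives $\E[Z_n^2]\le C/n$. Markov's inequality for the event $\{Z_n\ge cv_n/2\}$ finishes the proof.\hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor:power}.}
For (a), let $\varepsilon>0$ and enlarge $K$ so that $\PP(\widehat\theta_n\notin K)\le\varepsilon$ for large $n$. Theorem~\ref{thm:power} then gives $\limsup_n\PP(T_n\le c_n^*)\le\varepsilon$.

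For (b), let $(\eta_0,b_0)$ be an interior point of $K$, and let $\mu_n$ give mass $1/2$ to each of the points $(\eta_0\pm\sqrt{v_n},b_0)$. Under $P_0=GO(\eta_0,b_0)$, the variable $W=\eta_0(e^{b_0X}-1)$ is standard exponential. With $t=\sqrt{v_n}/\eta_0$, the likelihood ratio of $P_{\mu_n}$ is $\frac12(1+t)e^{-tW}+\frac12(1-t)e^{tW}$. For $t<1/2$ its second moment is $1+2t^4/(1-4t^2)$. Hence $d_H^2(P_{\mu_n}^{\otimes n},P_0^{\otimes n})=O(nv_n^2)\to0$.\hfill$\square$

\section{Discretisation of mixtures of exponential laws}\label{app:quad}

\begin{lemma}\label{lem:quad}
Fix $C_0>0$. Let $\ell^{-C_0}\le z_0<z_1\le\ell^{C_0}$, and let $\lambda$ be an absolutely continuous measure on $[z_0,z_1]$ with mass in $(0,1]$. Then there is a positive measure $\lambda'$ on $[z_0,z_1]$ with the same mass, consisting of at most $\pi^{-2}\ell\,\big(\log(z_1/z_0)+o(\log\ell)\big)$ atoms, such that
\[
\Big|\int ze^{-yz}\,(\lambda-\lambda')(\mathrm{d}z)\Big|\le e^{-(1-o(1))\ell}\,e^{-yz_0/2},\qquad y\ge0 .
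\]
The $o$-terms refer to $\ell\to\infty$ and depend only on $\ell$ and $C_0$.
\end{lemma}

\noindent\emph{Proof.}
Put $\sigma=z_0/2$, $h=\pi^2/\ell$ and $T=\log\log\ell$. Let $a_1,\dots,a_r$ be the numbers $e^{jh}$, $j\in\mathbb Z$, that lie in $[e^{-T}\sigma,e^Tz_1]$. Then $r\le1+h^{-1}(\log(2z_1/z_0)+2T)$. Define
\[
B(z)=\prod_{j=1}^r\frac{z-\sigma-a_j}{z-\sigma+a_j},\qquad\Omega(z)=\prod_{j=1}^r(z-\sigma+a_j)^2 .
\]
For $z\in[z_0,z_1]$, the points $\log a_j$ include all multiples of $h$ within distance $T$ of $\log(z-\sigma)$. The function $\kappa$ in \eqref{eq:kappa} is even, positive and decreasing on $(0,\infty)$. Hence
\begin{equation}\label{eq:B}
-\log B(z)^2=2\sum_{j=1}^r\kappa\big(\log(z-\sigma)-\log a_j\big)\ge\frac4h\int_h^T\kappa(t)\dd t=(1-o(1))\ell .
\end{equation}

Take the Gaussian quadrature rule with $r+1$ nodes for the measure $\lambda/\Omega$, and multiply its weights by the values of $\Omega$ at the nodes. The resulting positive measure $\lambda'$ on $[z_0,z_1]$ agrees with $\lambda$ on all functions $P/\Omega$, where $P$ is a polynomial of degree at most $2r+1$. The choice $P=\Omega$ shows that the masses agree.

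Let $P$ be the polynomial of degree at most $2r-1$ that interpolates $\Omega(z)ze^{-yz}$ and its first derivative at the points $\sigma+a_j$. Let $\mathcal C$ be the boundary of the half-disc $\{\operatorname{Re}\zeta\ge\sigma,\ |\zeta-\sigma|\le\varrho\}$, where $\varrho=4re^Tz_1$. Hermite's remainder formula gives
\[
ze^{-yz}-\frac{P(z)}{\Omega(z)}=\frac1{2\pi i}\int_{\mathcal C}\frac{B(z)^2}{B(\zeta)^2}\,\frac{\zeta e^{-y\zeta}}{\zeta-z}\dd\zeta,\qquad z\in[z_0,z_1].
\]
On the vertical part of $\mathcal C$ we have $|B|=1$, and on the arc $|B|\ge(1-1/(2r))^r\ge1/2$. Moreover, $|\zeta-z|\ge\sigma$ and $|e^{-y\zeta}|\le e^{-y\sigma}$ on $\mathcal C$. The remainder is therefore bounded in absolute value by $C\varrho^2\sigma^{-1}B(z)^2e^{-y\sigma}$, and $\varrho^2/\sigma$ is bounded by a power of $\ell$. Integrating the remainder with respect to $\lambda-\lambda'$ and using \eqref{eq:B} proves the lemma.\hfill$\square$

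\end{document}
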